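# The Exact Cost of Adapting to Compositional Structure in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection in contextual bandits whose mean rewards are hierarchical compositions of smooth functions, the standard model in the statistical theory of deep networks. In regression, adapting to the unknown structure costs only logarithmic factors. We show that in bandits the cost can be polynomial, and we determine all dimension-free regret exponents that a single policy can achieve.

The answer involves the usual entropy exponent $\kappa$ of the class and a second explicit exponent $\gamma\in(\kappa,2\kappa]$. For each $\beta\in[1/2,1]$, one policy attains the regret exponent
$$\max\Big\{\beta,\ \frac{1+\kappa}{2+\kappa},\ 1-\frac{2\beta}{2+\gamma}\Big\}$$
on all composition classes simultaneously. A matching lower bound shows that every achievable profile of exponents lies above one of these. In particular, for $p$-smooth components with $k\ge2$ arguments, the minimax exponent is attainable for all $p\in[p_0,p_1]$ at once if and only if $p_1\le p_0^2+k(p_0-1)/2$.

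**Keywords:** Model selection, contextual bandits, deep learning, adaptation.

## 1 Introduction

Adaptation is one of the main statistical explanations for the success of deep learning. If a regression function is a composition of smooth functions of few variables, neural networks learn it at a rate that does not depend on the ambient dimension (Schmidt-Hieber, 2020; Kohler and Langer, 2021). The structure need not be known, since a validation sample can select the size of the network. In sequential decision problems, such as treatment assignment or recommendation, the unknown structure also determines how much the learner should explore. That choice has to be made while the data are being collected.

We ask what this costs. In round $t=1,\dots,T$, the learner sees a context $x_t\in[0,1]^d$, chooses an action $a_t\in\{1,\dots,K\}$, and observes a reward $y_t(a_t)\in[0,1]$. The contexts may be fixed or random, but they do not react to the learner. Given the contexts, the vectors $y_t$ are independent and $\mathbb E\,y_t(a)=f^*(x_t,a)$. The regret is
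$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big].$$
Each $f^*(\cdot,a)$ is a hierarchical composition whose depth, smoothness and component dimensions are unknown.

Foster et al. (2019, 2020) posed the question of whether a contextual bandit policy can match the regret of an oracle that knows the correct class. For linear classes, Foster et al. (2019) and Muthukumar and Krishnamurthy (2022) obtained partial answers using tests that need fewer samples than estimation (Kong and Valiant, 2018). Foster et al. (2020) left open whether this strategy extends beyond such specialized settings. Positive results for general classes rely on separation or related conditions (Ghosh et al., 2021; Krishnamurthy et al., 2021). Marinov and Zimmert (2021) showed that the oracle rate is unattainable for worst-case policy classes, which does not decide the question for a given natural hierarchy.

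In nonparametric contextual bandits, minimax rates for known Hölder smoothness are due to Rigollet and Zeevi (2010) and Hu et al. (2022). Gur et al. (2022) proved that adaptation can fail under a margin condition and restored it under self-similarity. Ma and Cai (2025) obtained adaptation under self-similarity for single-index rewards.

For composition classes, the best guarantee we know comes from generic aggregation, such as Exp4 with a nonuniform prior (see Foster et al., 2020; Marinov and Zimmert, 2021). On a class with entropy $\varepsilon^{-\kappa}$, learning rate $T^{\beta-1}$ gives regret of order $T^\beta+T^{1-\beta}\varepsilon^{-\kappa}+T\varepsilon$, and hence the exponent
$$\max\{\beta,\ 1-\beta/(1+\kappa)\}.\tag{1}$$
For a given $\beta$, this is minimax for at most one value of $\kappa$. We replace (1) by the optimal trade-off, which settles the model selection question for composition classes at the level of dimension-free exponents.

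### 1.1 Summary of results

1. **General framework.** Theorem 1 is an oracle inequality for a countable library of approximating spaces. It separates the dimension of a space, which carries no polynomial cost of adaptation, from the information needed to identify the space, which does.

2. **Hierarchical composition models.** Theorem 2 approximates a composition by a sum of linear spaces in which the large spaces have short descriptions. Theorem 3 deduces the exponent in the abstract. It strictly improves (1) whenever all components have smoothness above one and $\beta<(1+\kappa)/(2+\kappa)$.

3. **Lower bound.** Theorem 4 matches this trade-off with two actions and uniform contexts. To come within $\eta$ of the exponent, it takes the depth and ambient dimension to be large constants depending on $\eta$.

4. **Range of adaptation.** Corollary 1 characterizes all achievable profiles of exponents. Corollary 2 gives the exact range of smoothness over which adaptation has no polynomial cost.

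For example, take compositions of $2$-smooth functions of four variables. If this structure is known, the regret exponent is $3/4$. If the policy must also have regret about $\sqrt T$ when rewards do not depend on the context, (1) gives $5/6$, and the optimal exponent is $4/5$.

### 1.2 Notation

We write $[K]=\{1,\dots,K\}$ and $u_+=\max\{u,0\}$. The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We assume $K\ge2$ and $T\ge\max\{K,3\}$. In Theorem 1 and its proof, $\lesssim$ hides universal constants. Elsewhere, constants may depend on $d$, $K$, the composition class and fixed exponents, but not on $T$ or $\varepsilon$.

### 1.3 Outline

Section 2 describes the policy. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Mean estimation

A *library* $\mathcal M$ is a countable set of finite sequences $m=(V_1,\dots,V_j)$. Each $V_i$ is a nonzero finite-dimensional space of bounded functions on $[0,1]^d\times[K]$. We require that every prefix $m_i=(V_1,\dots,V_i)$ also belongs to $\mathcal M$. Each $m$ has a code length $L_m\geq 0$, with $\sum_m e^{-L_m}\le1$. Put
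$$|m|=j,\qquad V_m=V_1+\dots+V_j,\qquad d_m=\sum_{i=1}^j\dim V_i .$$

For each $m$, take a $1/T$-net in supremum norm of $\{v\in V_m:\|v\|_\infty\le2\}$ with at most $(5T)^{d_m}$ elements. Clip these elements to $[0,1]$ and give each the prior weight $e^{-L_m}(5T)^{-d_m}$.

The forecast $\hat f_t$ is the weighted average of all these functions. The weight of a function is its prior weight times $e^{-\mathrm{loss}/2}$, where loss is its total squared error on the training observations before round $t$. This is the usual exponentially weighted forecaster (Cesa-Bianchi and Lugosi, 2006).

### 2.2 Exploration and residual tests

The policy keeps a budget $D$ for the cumulative error of the forecaster and explores at the corresponding rate. Held-out residuals are used to check the budget. Initially $D=D_0$, where $D_0\ge6\log T$ is a tuning parameter. An *epoch* is a maximal run of rounds with the same $D$.

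**Step 1.** Set $\lambda=\sqrt{KT/D}$ and $\mathrm{gap}_t(a)=\max_b\hat f_t(x_t,b)-\hat f_t(x_t,a)$. Let $q_t(a)$ be the largest number of the form $2^{-i}$ that is at most $1/(K+\lambda\,\mathrm{gap}_t(a))$.

**Step 2.** Draw $A_t=a$ with probability $q_t(a)$, and $A_t=\emptyset$ with the remaining probability. Play $A_t$, or play an action with zero gap if $A_t=\emptyset$. Independently draw a label $Z_t\in\{0,1,2\}$ with probabilities $1/2,1/4,1/4$. The observation is used for training only if $Z_t=0$ and $A_t\ne\emptyset$.

**Step 3.** For each interval $I$ in the current epoch that ends at $t$, and each level $q=2^{-i}$, let
$$S=S(I,q)=\{(u,a):u\in I,\ Z_u\neq0,\ q_u(a)=q\}.$$
Define two residual vectors in $\mathbb R^S$ by
$$\zeta^{b}(u,a)=1\{Z_u=b,\ A_u=a\}\,\big(y_u(a)-\hat f_u(x_u,a)\big),\qquad b=1,2.$$

**Step 4.** For each $m\in\mathcal M$, let $U_m\subset\mathbb R^S$ be spanned by $(\hat f_u(x_u,a))_{(u,a)\in S}$ and the vectors $(v(x_u,a))_{(u,a)\in S}$ with $v\in V_m$. Let $P_m$ be the projection onto the orthogonal complement of $U_{m_{|m|-1}}$ in $U_m$, where $U_{m_0}=\{0\}$. Put
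$$H=D+L_m,\qquad h(u,a)=1\{Z_u=2\}\,(P_m\zeta^1)(u,a).$$
Let $w$ be $\sqrt{H/q}\;h/\|h\|$ with its coordinates clipped to $[-1,1]$. If $h=0$, set $w=0$.

**Step 5.** The test $(I,q,m)$ raises an *alarm* if $\langle w,\zeta^2\rangle\ge3H$. If any test does so, double $D$ and begin a new epoch in round $t+1$. The forecaster is not restarted.

Several ingredients are known. Step 1 is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Tests govern the exploration rate in Foster et al. (2019) and Krishnamurthy et al. (2021). Grouping actions by their gap goes back to Auer (2002), and testing over all intervals is used by Auer et al. (2019). Weighted families of projection tests appear in Baraud et al. (2003). Separate folds for fitting a mean, fitting its residuals and measuring the remaining error are used by Kennedy et al. (2020) and, for confidence intervals in composition models, by Madrid Padilla et al. (2024).

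## 3 Theory

### 3.1 General regret bound

For $m=(V_1,\dots,V_j)$, define
$$\varepsilon_m=\min_{v\in V_m}\|f^*-v\|_\infty,\qquad \tau_m=\sum_{i=1}^j\Big(L_{m_i}+\sqrt{L_{m_i}\dim V_i}\Big).$$

**Theorem 1. [General model selection].** *For every context sequence and every $m\in\mathcal M$, the policy of Section 2 satisfies*
$$\mathrm{Reg}_T\lesssim |m|\log^3T\,\Big\{\sqrt{KT(D_0+d_m\log T+L_m)}+\sqrt K\,T\varepsilon_m+\tau_m\sqrt{KT/D_0}\Big\}.$$

The last term is the cost of exploring too little before the tests detect an error. In $\tau_m$, the dimension of $V_i$ is multiplied only by the code length of the prefix that ends at $V_i$. It therefore pays to put large spaces with short descriptions first.

### 3.2 Hierarchical composition models

We use the classes of Kohler and Langer (2021), allowing branches of unequal depth.

**Definition 1.** For $p\ge1$, a function $g:\mathbb R^k\to\mathbb R$ is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $C$, and those of the highest order are Hölder with exponent $p-\lceil p\rceil+1$ and constant $C$.

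**Definition 2.** Let $\mathcal P\subset[1,\infty)\times\{1,2,\dots\}$ be finite and nonempty. The class $\mathcal H(0,\mathcal P,C)$ consists of the coordinate functions on $[0,1]^d$. The class $\mathcal H(l,\mathcal P,C)$ consists of $\mathcal H(l-1,\mathcal P,C)$ and all functions $g(h_1,\dots,h_k)$, where $(p,k)\in\mathcal P$, $g$ is $(p,C)$-smooth, and $h_i\in\mathcal H(l-1,\mathcal P,C)$.

Two exponents govern our results:
$$\kappa=\max_{(p,k)\in\mathcal P}\frac kp,\qquad \gamma=\max_{(p,k)\in\mathcal P}\frac{\kappa+\max\{k,\kappa\}}{p}.\tag{2}$$
They satisfy $\kappa<\gamma\le2\kappa$, with $\gamma=2\kappa$ exactly when some pair has $p=1$.

**Theorem 2. [Approximation by linear spaces].** *Let $\varepsilon\in(0,1/2]$, and let $J\ge0$ be the largest integer with $2^J\varepsilon^{-\gamma/2}\le\varepsilon^{-\kappa}$. There are finite families $\mathcal V_0,\dots,\mathcal V_J$ of spaces of bounded functions with*
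$$1\le \dim V\lesssim2^j\varepsilon^{-\gamma/2}\quad(V\in\mathcal V_j),\qquad \log|\mathcal V_j|\lesssim2^{-j}\varepsilon^{-\gamma/2}\log(1/\varepsilon),$$
*such that every $f\in\mathcal H(l,\mathcal P,C)$ is within $O(\varepsilon\log(1/\varepsilon))$, in supremum norm, of $V_0+\dots+V_J$ for some $V_j\in\mathcal V_j$.*

At each scale, dimension times description length is about $\varepsilon^{-\gamma}$. The reason is that a coarse version of a composition nearly determines a linear space containing its fine details.

**Theorem 3. [Adaptive upper bound].** *Fix $d$, $K$ and $\beta\in[1/2,1]$. There is a policy, depending only on $(T,d,K,\beta)$, such that for every $(l,\mathcal P,C)$,*
$$\sup\ \mathrm{Reg}_T\le T^{\max\{\beta,\ (1+\kappa)/(2+\kappa),\ 1-2\beta/(2+\gamma)\}+o(1)} .$$
*The supremum is over all context sequences and reward laws with $f^*(\cdot,a)\in\mathcal H(l,\mathcal P,C)$ for every $a$. If the smoothness indices are rational, the factor $T^{o(1)}$ can be replaced by $O(\log^5T)$.*

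**Remark 1.** An ordinary Hölder class is approximated by one known space of piecewise polynomials at each resolution. Then $\tau_m$ is of order $\sqrt{d_m}$ up to logarithms, and the last term of Theorem 1 adds no polynomial cost. The cost found here is caused by composition, which makes the approximating space itself unknown.

### 3.3 Lower bound

Call $\mathcal P$ *branching* if it contains a pair with $k\ge2$. Otherwise every function in the class depends on one coordinate only.

**Theorem 4. [Lower bound].** *Let $\mathcal P$ be branching and let $\beta,\eta>0$. There are $d,l,C$ such that the following holds for all large $T$, with $K=2$, independent uniform contexts on $[0,1]^d$, and Bernoulli rewards. Suppose a policy has $\mathrm{Reg}_T\le T^\beta$ whenever both mean rewards are constant in $x$. Then*
$$\mathrm{Reg}_T\ge T^{\max\{(1+\kappa)/(2+\kappa),\ 1-2\beta/(2+\gamma)\}-\eta}$$
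*for some instance with $f^*(\cdot,1),f^*(\cdot,2)\in\mathcal H(l,\mathcal P,C)$.*

As in Locatelli and Carpentier (2018) and Marinov and Zimmert (2021), low regret on a simple instance limits how often an inferior action can be tried. A lower bound for testing from random samples would not be enough, because the policy chooses the contexts at which it explores. It could, for instance, spend all its trials on one bump of the reward function. We prevent this by placing the bumps along an unknown projection and masking their signs by a parity of inner functions.

### 3.4 Range of adaptation

Let $\mathfrak P$ be any collection of branching sets. Call $e:\mathfrak P\to[0,1]$ *achievable* if, for every $d$ and $K$, some sequence of policies has worst-case regret at most $T^{e(\mathcal P)+o(1)}$ on $\mathcal H(l,\mathcal P,C)$ for all $\mathcal P\in\mathfrak P$ and all $l,C$.

**Corollary 1. [All achievable exponents].** *Put $e_*=\inf_{\mathcal P\in\mathfrak P}e(\mathcal P)$. Then $e$ is achievable if and only if*
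$$e(\mathcal P)\ge\max\Big\{\frac{1+\kappa(\mathcal P)}{2+\kappa(\mathcal P)},\ 1-\frac{2e_*}{2+\gamma(\mathcal P)}\Big\}\qquad\text{for all }\mathcal P\in\mathfrak P .$$

**Corollary 2. [Unknown smoothness].** *Fix $k\ge2$ and $1\le p_0<p_1$. The minimax exponents $(p+k)/(2p+k)$ of the sets $\mathcal P=\{(p,k)\}$ are achievable simultaneously for $p\in[p_0,p_1]$ if and only if*
$$p_1\le p_0^2+\frac{k(p_0-1)}2 .$$

Thus no range starting at Lipschitz smoothness admits full adaptation. For $k=4$ and $p_0=2$, the range extends exactly to $p_1=6$.

## 4 Conclusion

We have determined which dimension-free regret exponents can be attained simultaneously over hierarchical composition models. The trade-off depends on the exponent $\gamma$, so two classes with the same minimax rate can have different costs of adaptation.

Three questions remain. Our lower bound approaches the exponent as depth and ambient dimension grow, and we do not determine the trade-off for each fixed pair $(d,l)$. Our policy searches an exponentially large library, and we make no claim of computational efficiency. Finally, we assume no margin condition, and imposing one would change the rates.

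## A Proofs

### A.1 Auxiliary lemmas

For the upper bounds we condition on the contexts. Write
$$r_t(a)=f^*(x_t,a)-\hat f_t(x_t,a),\qquad \mathcal R=\sum_{t=1}^T\sum_aq_t(a)r_t(a)^2 .$$

**Lemma 1.** *For every $m\in\mathcal M$, $\ \mathbb E\mathcal R\le2T(\varepsilon_m+1/T)^2+4L_m+4d_m\log(5T)$.*

*Proof.* Since $\varepsilon_m\le1$, a best approximation to $f^*$ in $V_m$ has norm at most $2$. Hence some clipped net element $\bar f$ has $\|\bar f-f^*\|_\infty\le\varepsilon_m+1/T$.

For $y\in[0,1]$, the map $u\mapsto e^{-(u-y)^2/2}$ is concave on $[0,1]$. Each training observation therefore multiplies the total weight by at most $e^{-(\hat f_t-y_t)^2/2}$. The total weight starts at most at one and is never below the weight of $\bar f$. Summing over training observations,
$$\sum(\hat f_t-y_t)^2\le\sum(\bar f-y_t)^2+2L_m+2d_m\log(5T).$$
Subtract $\sum(f^*-y_t)^2$ and take expectations. The left side becomes $\mathbb E\mathcal R/2$, and the first term on the right becomes at most $T(\varepsilon_m+1/T)^2$. ∎

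**Lemma 2.** *Let $\mathrm{reg}_t$ be the expected regret of round $t$ given the past, and let*
$$\chi_t=\max_a\Big(|r_t(a)|-\frac1{2\lambda q_t(a)}\Big)_+ .$$
*Then $\mathrm{reg}_t\le2\chi_t+4K/\lambda$.*

*Proof.* By Step 1, $1/(2q_t(a))\le K+\lambda\,\mathrm{gap}_t(a)$. Hence $|r_t(a)|\le\chi_t+\mathrm{gap}_t(a)+K/\lambda$. If $a^*$ is optimal, the regret of action $a$ is
$$\mathrm{gap}_t(a)-\mathrm{gap}_t(a^*)+r_t(a^*)-r_t(a)\le2\,\mathrm{gap}_t(a)+2\chi_t+2K/\lambda .$$
The expected gap of the played action is $\sum_aq_t(a)\,\mathrm{gap}_t(a)\le K/\lambda$. ∎

### A.2 Deviation bounds

We now study one test with a deterministic set $S$, deterministic forecasts and a deterministic projection $P$. The rounds of $S$ are independent. In each, the label is uniform on $\{1,2\}$, and the label, $A_u$ and the reward vector are independent. Each pair $(u,a)\in S$ has $\mathbb P(A_u=a)=q\le1/K$. Let $r=(r_u(a))_{(u,a)\in S}$ and $C_0=10^5$.

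**Lemma 3.** *Suppose that $P$ has rank at most $b$ and $H\ge2$.*

*(i) If $q\|r\|^2\le H$, the alarm probability is at most $e^{-H}$.*

*(ii) If $q\|Pr\|^2\ge C_0(H+\sqrt{bH}+qKb)$, the alarm probability is at least $1/2$.*

*Proof.* Condition on the labels and on $\zeta^1$, which fixes $w$. Then $\langle w,\zeta^2\rangle$ is a sum of independent terms in $[-1,1]$, one for each round. Its mean is $q\langle w,r\rangle$, and the second moments of the terms sum to at most $q\|w\|^2\le H$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get for either sign
$$\mathbb P\big(\pm[\langle w,\zeta^2\rangle-q\langle w,r\rangle]\ge2H\big)\le e^{-H}.\tag{3}$$
Under (i), Cauchy–Schwarz gives $q\langle w,r\rangle\le H$, and the claim follows.

For (ii), put $\mathcal E=q\|Pr\|^2$. Clipping changes a coordinate $z$ by at most $z^2/4$, and $\|r\|_\infty\le1$. Therefore
$$q\langle w,r\rangle\ge\sqrt{qH}\,\langle h,r\rangle/\|h\|-H/4.\tag{4}$$

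Now remove the conditioning, and write $\zeta^1=qr/2+\alpha$ and $1\{Z=2\}r=r/2+\alpha'$. The pairs of blocks $(\alpha_u,\alpha'_u)$ are centered and independent across rounds. Each block of $\zeta^1$ has at most one nonzero coordinate, so $\mathrm{Cov}(\alpha)\preceq qI$. Also $\alpha_u'=\pm r_u/2$, so $\mathrm{Cov}(\alpha')\preceq(K/4)I$. Expanding,
$$\langle h,r\rangle-\frac{\mathcal E}4=\frac12\langle\alpha,Pr\rangle+\frac q2\langle\alpha',Pr\rangle+\sum_{u\ne v}\alpha_u^\top P_{uv}\alpha'_v+\sum_u\alpha_u^\top P_{uu}\alpha'_u .$$

Since $qK\le1$, each of the first two terms has expected absolute value at most $\sqrt{\mathcal E}/2$. In the third, summands with different unordered pairs $\{u,v\}$ are uncorrelated. Its second moment is thus at most $2q(K/4)\|P\|_F^2\le b$. For the fourth, $\mathbb E|\alpha(u,a)|\le q$ gives
$$\mathbb E|\alpha_u^\top P_{uu}\alpha_u'|\le q\|P_{uu}r_u\|_1\le qK\operatorname{tr}P_{uu}.$$
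Consequently,
$$\mathbb E\big|\langle h,r\rangle-\mathcal E/4\big|\le\sqrt{\mathcal E}+\sqrt b+qKb\le\mathcal E/64 .$$
We also have $\mathbb E\|h\|^2\le\mathbb E\|P\zeta^1\|^2\le q(\mathcal E/4+b)$.

By Markov's inequality, with probability at least $3/4$ both $\langle h,r\rangle\ge\mathcal E/8$ and $\|h\|^2\le q(2\mathcal E+8b)$ hold. On this event,
$$\frac{q\langle h,r\rangle^2}{\|h\|^2}\ge\frac{\mathcal E^2}{64(2\mathcal E+8b)}\ge36H,$$
and (4) gives $q\langle w,r\rangle\ge5H$. By (3), the alarm probability is at least $3/4-e^{-2}>1/2$. ∎

### A.3 Proof of Theorem 1

Fix $m=(V_1,\dots,V_j)$. An alarm requires $3D\le T$, so there are $O(\log T)$ epochs. Since $q_t(a)\ge1/(4T)$, there are $O(\log T)$ levels. Let $r_S$ be the vector $(r_u(a))_{(u,a)\in S}$.

**Step 1. Decoupling.** In each round, generate two independent copies of the reward vector and of the random seed for $A_t$. Use the first copy if $Z_t=0$ and the second otherwise. This does not change the law of the process.

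Fix an epoch and condition on the history before it. For all remaining rounds, condition also on $1\{Z_t=0\}$ and on the first copies. Consider the *continued run*, in which $D$ stays fixed until round $T$. Its forecasts and sampling probabilities are now deterministic. Hence Lemma 3 applies to each of its tests, and tests on disjoint intervals are independent. The actual run agrees with the continued run up to and including the first alarm.

**Step 2. The budget stays small.** Call an alarm false if its test has $q\|r_S\|^2\le D$. By Lemma 3(i), the probability of a false alarm in any epoch is
$$\lesssim T^2\log^2T\sum_{m'}e^{-D_0-L_{m'}}\lesssim1/T .$$
Any other alarm implies $D<q\|r_S\|^2\le\mathcal R$. If no false alarm occurs, then $D\le\bar D:=D_0+2\mathcal R$ throughout.

**Step 3. Large errors are detected.** Put $b_i=2\dim V_i$, which bounds the rank of $P_{m_i}$. Put $H_i=D+L_{m_i}$ and
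$$\Theta_1=C_0\sum_{i=1}^j\big(H_i+\sqrt{b_iH_i}\big),\qquad \Theta_2=2C_0Kd_m+KT\varepsilon_m^2 .$$
Divide the continued run into consecutive windows. A window $I$ closes as soon as $\|r_{S(I,q)}\|^2\ge\Theta_1/q+\Theta_2$ for some level $q$. Under the conditioning of Step 1, these windows are deterministic.

The vector $r_S$ is within $\sqrt{KT}\,\varepsilon_m$ of $U_m$. The projections $P_{m_i}$ are mutually orthogonal and sum to the projection onto $U_m$. Hence
$$\sum_{i=1}^j\|P_{m_i}r_S\|^2\ge\|r_S\|^2-KT\varepsilon_m^2 .$$
For each closed window, some test $(I,q,m_i)$ therefore satisfies the hypothesis of Lemma 3(ii). The probability that the epoch continues past $s$ closed windows is at most $2^{-s}$. Taking $s=\lceil2\log_2T\rceil$, every epoch meets $O(\log T)$ windows, except with probability $O(1/T)$.

**Step 4. Regret in a window.** One round adds at most $K$ to $\|r_S\|^2$. Thus every window and level satisfy $\|r_S\|^2\le\Theta_1/q+\Theta_2+K$. By $(z-c)_+\le z^2/(4c)$ and Cauchy–Schwarz,
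$$\sum_u\max_{a:(u,a)\in S}\Big(|r_u(a)|-\frac1{2\lambda q}\Big)_+\le\min\Big\{\frac{\lambda q}2\|r_S\|^2,\ \sqrt T\|r_S\|\Big\}\le\lambda\Theta_1+\sqrt{2T(\Theta_2+K)} .$$
For the last inequality, use the first entry of the minimum if $\Theta_1/q\ge\Theta_2+K$, and the second otherwise.

We have $\Theta_1\lesssim jD+\sqrt{jd_mD}+\tau_m$ and $\lambda=\sqrt{KT/D}$. When $D\le\bar D$, the right side is therefore at most a constant times
$$j\sqrt{KT\bar D}+\sqrt{jKTd_m}+\tau_m\sqrt{KT/D_0}+\sqrt K\,T\varepsilon_m .\tag{5}$$

**Step 5. Summation.** The label $Z_t$ is independent of the past, so $\mathrm{Reg}_T=2\,\mathbb E\sum_{t:Z_t\ne0}\mathrm{reg}_t$. On the events of Steps 2 and 3, apply Lemma 2 and sum (5) over epochs, windows and levels. This bounds the sum by $4\sqrt{KT\bar D}$ plus $O(\log^3T)$ times (5). Outside these events the sum is at most $T$. Jensen's inequality and Lemma 1 bound $\mathbb E\sqrt{\bar D}$ and complete the proof. ∎

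### A.4 Proof of Theorem 2

**Step 1. Approximating one component.** Let $g$ be $(p,C)$-smooth on $\mathbb R^k$. Fix a smooth, compactly supported $\omega$ with $\sum_{i\in\mathbb Z^k}\omega(y-i)=1$. For real $N\ge1$, define
$$g^N(y)=\sum_{i\in\mathbb Z^k}\omega(N^{1/k}y-i)\,\mathsf T_i(y),$$
where $\mathsf T_i$ is the Taylor polynomial of $g$ of degree $\lceil p\rceil-1$ at $iN^{-1/k}$. On the support of the $i$th term, $g-\mathsf T_i$ has size $O(N^{-p/k})$ and Lipschitz constant $O(N^{-(p-1)/k})$. The supports have bounded overlap, so
$$\|g-g^N\|_\infty\lesssim N^{-p/k},\qquad \mathrm{Lip}(g-g^N)\lesssim N^{-(p-1)/k}.\tag{6}$$
In particular, $g^N$ and its gradient are bounded by a constant $R\ge\max\{1,C\}$. On $[-R,R]^k$, the function $g^N$ belongs to a space $\mathcal S^N_{p,k}$ of dimension $O(N)$ that does not depend on $g$.

For $N\ge M\ge1$ we also have
$$\|\nabla g^N(y)-\nabla g^M(y')\|\lesssim M^{-(p-1)/k}+\|y-y'\|^{\min\{p-1,1\}}.\tag{7}$$
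For $p>1$, this follows by comparing both gradients with $\nabla g$. For $p=1$, it holds because both gradients are bounded.

**Step 2. An identity for increments.** Represent $f$ by a tree with a function $g_v$ at each internal node $v$ and a coordinate at each leaf. There are $O(1)$ trees labeled by pairs in $\mathcal P$ and coordinates, and each has $O(1)$ nodes.

Let $f^N$ be obtained by replacing every $g_v$ by $g_v^N$. Let $z_v(x)$ and $z_v^N(x)$ be the inputs of node $v$ in $f$ and $f^N$. By (6), the Lipschitz property and $p/k\ge1/\kappa$,
$$\|f-f^N\|_\infty+\max_v\|z_v-z_v^N\|_\infty\lesssim N^{-1/\kappa}.\tag{8}$$

Put $\delta_v=g_v^{2N}-g_v^N$. In passing from $f^N$ to $f^{2N}$, the output of node $v$ changes by
$$\delta_v(z_v^{2N})+\Big\langle\int_0^1\nabla g_v^N\big(z_v^N+s(z_v^{2N}-z_v^N)\big)\,ds,\ z_v^{2N}-z_v^N\Big\rangle .$$
Applying this recursively from the root gives
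$$f^{2N}-f^N=\sum_v\Pi_v\cdot\delta_v(z_v^{2N}).\tag{9}$$
Here $\Pi_v(x)$ is the product of the averaged partial derivatives along the path from the root to $v$. It equals one at the root and is uniformly bounded.

**Step 3. A coarse description.** Let $1\le M\le N$ with $NM=\varepsilon^{-\gamma}$. Then $M\le\varepsilon^{-\gamma/2}\le\varepsilon^{-\kappa}$, so $\varepsilon\le M^{-1/\kappa}$.

The possible functions $g^M$ form a bounded subset of $\mathcal S^M_{p,k}$ in the norm of $C^1([-R,R]^k)$. A maximal $\varepsilon$-separated subset of them is an $\varepsilon$-net with log-cardinality $O(M\log(1/\varepsilon))$. Replace each $g_v^M$ by a nearest net point $\tilde g_v$. Let $\tilde f$ be the resulting composition and $\tilde z_v$ its node inputs. Let $\tilde\Pi_v$ be the product of the partial derivatives of the $\tilde g_u$ at $\tilde z_u$ along the path to $v$.

Then $\|\tilde f-f^M\|_\infty\lesssim\varepsilon$. Moreover, $\tilde z_v$ is within $O(M^{-1/\kappa})$ of both $z_v^N$ and $z_v^{2N}$.

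Let $V$ be spanned by $1$, $\tilde f$, and all functions $\tilde\Pi_v\cdot s(\tilde z_v)$ with $s\in\mathcal S^N_{p_v,k_v}+\mathcal S^{2N}_{p_v,k_v}$. Its dimension is $O(N)$. It is determined by the labeled tree and the net points, so it belongs to a family with log-cardinality $O(M\log(1/\varepsilon))$.

**Step 4. The increment is close to $V$.** Consider a node with pair $(p,k)$. By (6), the inequality $\min\{1,z\}\le z^{\kappa/\gamma}$, and $p\gamma\ge k+\kappa$,
$$|\delta_v(z_v^{2N})-\delta_v(\tilde z_v)|\lesssim N^{-p/k}\min\{1,N^{1/k}M^{-1/\kappa}\}\le N^{-\frac{p\gamma-\kappa}{k\gamma}}M^{-1/\gamma}\le(NM)^{-1/\gamma}=\varepsilon .$$

Next put $\sigma=2/\gamma-1/\kappa\in[0,1/\kappa]$. For every $(p,k)\in\mathcal P$, (2) gives $\min\{p,2\}\gamma\ge2\kappa$, which is equivalent to $\min\{p-1,1\}/\kappa\ge\sigma$. With $\bar k=\max\{k,\kappa\}$, it also gives
$$\frac{p-1}k\ge\frac{p-1}{\bar k}\ge\frac1\gamma-\frac{\gamma-\kappa}{\gamma\bar k}\ge\frac1\gamma-\frac{\gamma-\kappa}{\gamma\kappa}=\sigma .$$
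Hence (7) and $\varepsilon\le M^{-\sigma}$ imply $\|\Pi_v-\tilde\Pi_v\|_\infty\lesssim M^{-\sigma}$. It follows that
$$\|\Pi_v-\tilde\Pi_v\|_\infty\|\delta_v\|_\infty\lesssim M^{-\sigma}N^{-1/\kappa}=(NM)^{-1/\gamma}(M/N)^{1/\kappa-1/\gamma}\le\varepsilon .$$
By (9), $f^{2N}-f^N$ is within $O(\varepsilon)$ of $\sum_v\tilde\Pi_v\cdot\delta_v(\tilde z_v)$, which lies in $V$.

**Step 5. Summing the scales.** Apply Steps 3 and 4 with $N_j=2^j\varepsilon^{-\gamma/2}$ and $M_j=2^{-j}\varepsilon^{-\gamma/2}$, for $0\le j\le J$. This is allowed because $M_J\ge\varepsilon^{\kappa-\gamma}\ge1$. Since $2N_J>\varepsilon^{-\kappa}$, (8) gives
$$f=f^{N_0}+\sum_{j=0}^J\big(f^{2N_j}-f^{N_j}\big)+O(\varepsilon).$$
The $j$th increment is within $O(\varepsilon)$ of $V_j$. Since $N_0=M_0$, the first term is within $O(\varepsilon)$ of the element $\tilde f\in V_0$. Finally, $J+1\lesssim\log(1/\varepsilon)$. ∎

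### A.5 Proof of Theorem 3

Enumerate by $s=1,2,\dots$ the classes with rational smoothness indices and integer $C$. For each class and each $\varepsilon=2^{-i}$, take the families of Theorem 2. Extend them to $K$ actions by choosing one space for each action and forming the direct sum. This multiplies dimensions and log-cardinalities by at most $K$.

Put into the library all sequences $(V_J,V_{J-1},\dots,V_0)$, in this order, and all their prefixes. If $(s,i)$ yields $n_{s,i,b}$ prefixes of length $b$, give each the code length
$$\log n_{s,i,b}+2\log(2s)+2\log(2i)+2\log(2b).$$
For a sequence that occurs more than once, keep its smallest code length. Then $\sum_me^{-L_m}\le1$.

By a geometric sum, the prefix ending at $V_j$ has code length $O(M_j\log(1/\varepsilon))$, while $\dim V_j\lesssim N_j$. The sequence $m$ that approximates $f^*$ therefore satisfies, with $\ell=\log(1/\varepsilon)$,
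$$|m|\lesssim\ell,\quad \varepsilon_m\lesssim\varepsilon\ell,\quad d_m\lesssim\varepsilon^{-\kappa},\quad L_m\lesssim\varepsilon^{-\kappa}\ell,\quad \tau_m\lesssim\varepsilon^{-\gamma/2}\ell^{3/2}.$$
Take $D_0=6T^{2\beta-1}\log T$. For $\varepsilon\ge1/T$, Theorem 1 gives
$$\mathrm{Reg}_T\lesssim\log^5T\,\big\{T^\beta+\sqrt{T\varepsilon^{-\kappa}}+T\varepsilon+T^{1-\beta}\varepsilon^{-\gamma/2}\big\}.$$
Choose a dyadic $\varepsilon\asymp\max\{T^{-1/(2+\kappa)},T^{-2\beta/(2+\gamma)}\}$. The last three terms are then $O(T\varepsilon)$, which proves the rational case.

A $(p,C)$-smooth function is $(p',C')$-smooth for every $1\le p'\le p$ and a suitable $C'$. The general case follows by rational approximation from below, since (2) is continuous in the smoothness indices. ∎

### A.6 Proof of Theorem 4

We first prove an information bound that allows the policy to select its contexts. It uses two familiar ideas: taking a parity shrinks correlations, as in XOR lemmas, and a squared posterior mean is the correlation between the truth and a posterior draw.

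Let the contexts be i.i.d. Let $J(x)$ be a cell index with finite range, and let $|\Psi(x)|\le\Delta\le1/2$. Suppose that $i_1(x),\dots,i_B(x)$ are independent, uniform on $[M]$, and independent of $(J(x),\Psi(x))$. Draw independent uniform signs $\xi=(\xi_j)$ and $\theta\in\{\pm1\}^M$, and put
$$F(x)=\xi_{J(x)}\,\Psi(x)\prod_{b=1}^B\theta_{i_b(x)}.\tag{10}$$
A *pull* is a play of action 2. It reveals $Y_t\in\{\pm1\}$, which has mean zero under $\mathbb P_0$ and conditional mean $F(x_t)$ under $\mathbb P_1$. Action 1 has the same reward law under both. The history includes the policy's random seed.

**Lemma 4.** *Suppose a policy always makes at most $n$ pulls, and at most $Q$ pairs of its pulls share a cell. Put $\Gamma=\min\{n\Delta^2,\ 50\Delta^4Q\log T\}$. For every $\rho\in(0,1)$, the laws of the history satisfy*
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le T\Big\{\rho^B+2T^{-2}+\sqrt2\,e^{\Gamma/2-\rho^2M/4}\Big\}.$$

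*Proof.* Let $\bar F_t(x)$ be the posterior mean of $F(x)$ before round $t$. The divergence of a sign with mean $z$ from a uniform sign is at most $z^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_t\mathbb E_1\bar F_t(x_t)^2 .$$
Given the history before $t$, draw $(\xi',\theta')$ from the posterior, independently of $(\xi,\theta)$, and let $F'$ be the corresponding function. Since $x_t$ is independent of all these variables, (10) gives
$$\mathbb E_1\bar F_t(x_t)^2=\mathbb E_1F(x_t)F'(x_t)\le\mathbb E_1\big|\langle\theta,\theta'\rangle/M\big|^B\le\rho^B+\mathbb P_1(O_t),$$
where $O_t=\{|\langle\theta,\theta'\rangle|>\rho M\}$. It remains to bound $\mathbb P_1(O_t)$.

Fix $\theta$ and put $c_s=\Psi(x_s)\prod_b\theta_{i_b(x_s)}$. For a pull at time $s$, let $n_s$ be the number of earlier pulls in its cell. Given $\theta$, the past and $x_s$, the mean of $\xi_{J(x_s)}$ is
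$$\mu_s=\tanh\Big(\sum_uY_u\operatorname{artanh}c_u\Big),$$
where the sum is over those earlier pulls.

Given $\xi$ as well, each summand has absolute value at most $2\Delta$, and its conditional mean has absolute value at most $2\Delta^2$. Apply the Azuma–Hoeffding inequality, with a union bound over the at most $T$ visited cells, listed in order of first pull, and over the at most $T$ sample sizes. With probability at least $1-2T^{-2}$, every pull satisfies
$$|\mu_s|\le\min\{1,2\Delta^2n_s\}+\Delta\sqrt{32n_s\log T}\le\Delta\sqrt{50n_s\log T}.$$
Let $G_t$ be the event that this holds for all pulls before $t$. The sum of $n_s$ over pulls is the number of pairs sharing a cell, and $|\mu_s|\le1$. Hence on $G_t$ the sum of $c_s^2\mu_s^2$ over pulls before $t$ is at most $\Gamma$.

Given $\theta$, the likelihood ratio of the history before $t$ is $\Lambda_t=\prod(1+c_s\mu_sY_s)$, with the product over those pulls. Under $\mathbb P_0$, the process $\Lambda_t^2/\prod(1+c_s^2\mu_s^2)$ is a martingale with mean one. Thus $\mathbb E_0[\Lambda_t^21_{G_t}]\le e^\Gamma$.

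Under $\mathbb P_0$, generate $\theta'$ from the history by the same rule as before. It is then independent of the uniform vector $\theta$, so $\mathbb P_0(O_t)\le2e^{-\rho^2M/2}$. By Cauchy–Schwarz,
$$\mathbb P_1(O_t)\le2T^{-2}+\mathbb E_0[\Lambda_t1_{G_t}1_{O_t}]\le2T^{-2}+\sqrt2\,e^{\Gamma/2-\rho^2M/4}.\qquad∎$$

We turn to the theorem. Let $(p,k)$ attain $\gamma$ and $(p',k')$ attain $\kappa$ in (2). For an integer $G$, divide $[0,1)^{k'}$ into $M=G^{k'}$ equal cubes. Let $i(z)$ be the index of the cube containing $z$, and let $\{Gz\}$ be the vector of fractional parts. Fix a smooth, nonzero $\varphi:\mathbb R^{k'}\to[0,1]$ with compact support in $(0,1)^{k'}$.

**Step 1. The minimax term.** This is the usual hypercube argument. Let $z$ be the first $k'$ coordinates of the context. Give action 1 mean $1/2$, and give action 2 mean $(1+G^{-p'}\theta_{i(z)}\varphi(\{Gz\}))/2$.

Flipping one sign changes the law of the history by a divergence $O(TG^{-2p'-k'})$. This is at most $1/2$ for a suitable $G\asymp T^{1/(2p'+k')}$. By Pinsker's inequality, averaged over $\theta$, the policy chooses the worse action with probability at least $1/4$ at every time and every context where the means differ. Its worst-case regret is therefore $\gtrsim TG^{-p'}\asymp T^{(1+\kappa)/(2+\kappa)}$.

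If $\beta\ge(2+\gamma)/(4+\gamma)$, then
$$1-\frac{2\beta}{2+\gamma}\le\frac{2+\gamma}{4+\gamma}\le\frac{1+\kappa}{2+\kappa},$$
and we are done. Otherwise, decrease $\eta$ if necessary so that $a:=2\beta/(2+\gamma)+\eta/2$ satisfies $\beta+a<1$.

**Step 2. The alternatives.** Fix the constants
$$\nu=\min\{\eta,a\kappa/p\}/8,\qquad B=\lceil2/\nu\rceil,\qquad d_0=\lceil12k/\eta\rceil,\qquad d=d_0+Bk'.$$
Take $G=\lceil T^{a/(pp')}\rceil$, $\delta=G^{-p'}$ and $\Delta=\delta^p$. Then $\Delta\asymp T^{-a}$ and $M=\delta^{-\kappa}\asymp T^{a\kappa/p}$.

Write $x=(u,z_1,\dots,z_B)$ with $u\in[0,1]^{d_0}$ and $z_b\in[0,1]^{k'}$. Fix a smooth, nonzero $\psi:\mathbb R^k\to[0,1]$ supported in $[1/4,3/4]^k$. Define
$$h_\theta(z)=\frac{\delta}{5B}\,\theta_{i(z)}\varphi(\{Gz\}),\qquad g_\xi(y)=\delta^p\sum_{j\in\mathbb Z^k}\xi_j\,\psi(y/\delta-j),$$
with $h_\theta=0$ outside the unit cube. These functions are $(p',C)$-smooth and $(p,C)$-smooth, respectively, for a constant $C$.

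For $W\in[-1,1]^{k\times d_0}$ and $v\in[0,1)^k$, to be chosen below, put $y(u)=Wu+\delta v$. With $e_1$ the first unit vector, let
$$F(x)=2^{-B}\sum_{s\in\{\pm1\}^B}\Big(\prod_bs_b\Big)\,g_\xi\Big(y(u)+e_1\sum_bs_bh_\theta(z_b)\Big).$$
Action 1 has mean $(1+c_0\Delta)/2$, with $c_0$ defined in Step 3. Action 2 has mean $1/2$ under the null and $(1+F)/2$ under the alternative.

Because $\mathcal P$ is branching, one node can compute an affine function of two bounded inputs, using a smooth cutoff outside their range. Hence all these mean functions belong to $\mathcal H(l,\mathcal P,C)$ for some $l,C$ that do not depend on $T,W,v,\xi,\theta$.

**Step 3. Factorization.** Let $J(x)=\lfloor y(u)/\delta\rfloor$. The shifts in the definition of $F$ have size at most $\delta/5$, so only the bump with index $J(x)$ contributes. Substituting $s_b\theta_{i(z_b)}$ for $s_b$ shows that $F$ has the form (10), with $i_b(x)=i(z_b)$ and
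$$\Psi(x)=\Delta\,\Psi_0\big(\{y(u)/\delta\},\{Gz_1\},\dots,\{Gz_B\}\big),$$
$$\Psi_0(y,z_1,\dots,z_B)=2^{-B}\sum_s\Big(\prod_bs_b\Big)\psi\Big(y+\frac{e_1}{5B}\sum_bs_b\varphi(z_b)\Big).$$
The cube indices are independent of $u$ and of the fractional parts, as Lemma 4 requires.

When all $\varphi(z_b)>0$, the function $y\mapsto\Psi_0$ is a multiple of an iterated finite difference of $\psi$. A finite difference of a nonzero compactly supported function is nonzero. Thus $\Psi_0$ is continuous, nonzero and supported in the unit cube. Choose $c_0\in(0,1)$ such that $\{|\Psi_0|\ge2c_0\}$ has Lebesgue measure at least $c_0$.

If $v$ is uniform, then $\{y(u)/\delta\}$ is uniform for each $u$. For every $W$ we can therefore choose $v$ so that
$$\mathbb P_x\big(|\Psi(x)|\ge2c_0\Delta\big)\ge c_0.\tag{11}$$

**Step 4. Choosing the projection.** Under the null, both means are constant and each pull costs $c_0\Delta/2$. By Markov's inequality, the policy makes at most $n=20T^\beta/(c_0\Delta)$ pulls with probability at least $9/10$. Note that $n=o(T)$.

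Put $\epsilon=\eta/(4k)$. All pairs of contexts satisfy $\|u_s-u_t\|_\infty\ge T^{-\epsilon}$, except with probability at most $T^2(2T^{-\epsilon})^{d_0}=o(1)$. If $W$ has independent uniform entries, such a pair satisfies
$$\mathbb P_W\big(\|W(u_s-u_t)\|_\infty\le\delta\big)\le(\delta T^\epsilon)^k .$$
Two contexts can share a cell only if this event occurs, whatever the value of $v$.

The behavior of the policy under the null does not depend on $W$. Put $Q=10n^2\delta^kT^{\eta/4}$. By Markov's inequality and averaging over $W$, there is a fixed $W$ such that, for every $v$, the event
$$\Omega=\{\text{at most $n$ pulls, and at most $Q$ pairs of pulls share a cell}\}$$
has $\mathbb P_0(\Omega)\ge4/5-o(1)$. Fix this $W$, and then choose $v$ satisfying (11).

**Step 5. Indistinguishability.** Modify the policy so that it switches permanently to action 1 just before it would violate a constraint in $\Omega$. The event of no switch is determined by the history of the modified policy. Under either hypothesis, it has the same probability as $\Omega$ has under the original policy. Lemma 4 applies to the modified policy.

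The choice of $a$ gives
$$n\Delta^2\asymp T^\beta\Delta\lesssim T^{-\eta/2}\Delta^{-\gamma/2},\qquad \Delta^{-\gamma}=M\max\{M,\delta^{-k}\}.$$
If $k\le\kappa$, then $n\Delta^2\lesssim T^{-\eta/2}M$. If $k>\kappa$, then
$$\Delta^4Q\log T\lesssim T^{-3\eta/4}M\log T\lesssim T^{-\eta/2}M .$$
In both cases $\Gamma\lesssim T^{-\eta/2}M$.

Take $\rho=T^{-\nu}$. Then $\rho^B\le T^{-2}$, $\Gamma=o(\rho^2M)$, and $\rho^2M$ grows as a positive power of $T$. By Lemma 4 the divergence tends to zero. Pinsker's inequality gives $\mathbb P_1(\Omega)\ge4/5-o(1)$.

**Step 6. Regret.** The prior is invariant under $\xi\mapsto-\xi$. By (11), with prior probability at least $1/2$ we have $\mathbb P_x(F(x)\ge2c_0\Delta)\ge c_0/2$. By Hoeffding's inequality, with $\mathbb P_1$-probability at least $1/2-o(1)$ there are at least $c_0T/4$ rounds with $F(x_t)\ge2c_0\Delta$.

For large $T$, this event and $\Omega$ hold together with probability at least $1/4$. The policy then plays action 1 in all but at most $n$ of these rounds, losing at least $c_0\Delta/2$ each time. Its regret, averaged over the prior, is at least
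$$\frac14\cdot\frac{c_0\Delta}2\Big(\frac{c_0T}4-n\Big)\gtrsim T^{1-2\beta/(2+\gamma)-\eta/2}.$$
Some $(\xi,\theta)$ attains at least this average. Together with Step 1, this proves the theorem. ∎

### A.7 Proofs of Corollaries 1 and 2

Suppose the inequalities of Corollary 1 hold. Then $e_*\ge1/2$, and Theorem 3 with $\beta=e_*$ shows that $e$ is achievable.

Conversely, suppose that $e$ is achievable. Constant mean rewards belong to every class with $l,C\ge1$. For each $\beta>e_*$ and each $d$, the regret on them is therefore at most $T^\beta$ for large $T$. Apply Theorem 4, and let $\eta\downarrow0$ and $\beta\downarrow e_*$. This proves Corollary 1.

For $\mathcal P=\{(p,k)\}$ we have $\kappa=k/p$ and $\gamma=k/p+k/p^2$. By Corollary 1, the minimax exponents are achievable exactly when, for every $p\in[p_0,p_1]$,
$$e_*=\frac12+\frac{k}{2(2p_1+k)}\ \ge\ \frac{2+\gamma}{4+2\kappa}=\frac12+\frac{k}{2p(2p+k)} .$$
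The right side is largest at $p=p_0$. The condition is therefore $2p_1+k\le p_0(2p_0+k)$, which is the claim of Corollary 2. ∎
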